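# HAGER–ZHANG PROJECTION SCHEMES HAVE OPTIMAL DIMENSION-FREE COMPLEXITY EVEN WHEN ONLY A DIAGONAL NONLINEARITY IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical lower bounds for monotone equations conceal a dense matrix from the solver. In many applications the matrix is known and the nonlinearity acts on each variable separately. We show that this structure does not improve the dimension-free evaluation complexity. Consider $x=K\psi(x)+b$ on the nonnegative orthant, where $K$ and $b$ are known, $\|K\|\le1$, and $\psi$ is diagonal and nonexpansive. In sufficiently high dimension, every deterministic method needs order $(R/\epsilon)^2$ evaluations of $\psi$ to find a feasible point with residual $\epsilon$, starting within distance $R$ of a solution. This holds even if all derivatives are supplied. The Hager–Zhang projection schemes attain this order. If $K$ is replaced by a known nonexpansive mapping and the orthant by a subspace, the bound extends to randomized methods. For known nonexpansive mappings and closed convex constraints, the complexity in dimension $n$ is $\min\{(R/\epsilon)^2,\log n\}$, up to factors logarithmic in $R/\epsilon$. In particular, exponential dimension is necessary for the lower bounds. As applications, again in exponential dimension, the classical bounds $\sqrt\kappa\log(1/\epsilon)$ and $\kappa\log(1/\epsilon)$ are shown to hold for separable convex programs and for variational inequalities with $2\times2$ blocks, respectively, over a known polytope.

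**Mathematics Subject Classification.** 90C30, 65K05, 90C60, 47H05.

**Keywords.** Nonlinear monotone systems, projection method, Hammerstein equation, separable programming, oracle complexity.

## 1. Introduction

Discretized integral equations, boundary value problems and signal recovery models lead to the problem

$$g(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subset\mathbf R^n$ is closed and convex and $g$ is monotone, that is,

$$(g(x)-g(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbf R^n. \tag{1.2}$$

Such systems often have the Hammerstein form

$$g(x)=x-K\psi(x)-b,\qquad \psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n)), \tag{1.3}$$

with $\|K\|\le1$ and each $\psi_i$ 1-Lipschitz. For example, take a semilinear system $Ax+h(x)=0$, where $A$ is positive semidefinite and $h$ is diagonal with slopes in $[0,L]$. It has this form with $K=(I+2A/L)^{-1}$ and $\psi(x)=x-2h(x)/L$. The $\ell_1$-regularized least squares problem with a sensing matrix $H$, $\|H\|^2\le2$, corresponds to $K=I-H^TH$ and soft thresholding.

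A large family of solvers for (1.1) combines the hyperplane projection of Solodov and Svaiter [16] with a conjugate gradient direction. Waziri *et al.* [18] use the direction of Hager and Zhang [7] and select its parameter by minimizing condition numbers. They note that the optimal choice is open. Most of their test mappings are diagonal, or linear plus diagonal. This raises a wider question: on such systems, can any parameter, direction or method do substantially better?

Nemirovsky [11], Nesterov [12], Ouyang and Xu [14], and Park and Ryu [15] proved sharp lower bounds for linear equations, convex minimization, saddle points and fixed points. Their arguments either confine the iterates to a linear span or conceal an orthogonal change of variables. Diakonikolas and Guzmán [5] treated randomized and parallel methods, with concealed linear forms. None of these bounds applies to a solver that is given $K$ and observes each $\psi_i$.

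On the algorithmic side, Hochbaum and Shanthikumar [8] and Chubanov [4] gave algorithms for separable convex programs whose cost depends polynomially on $\log(1/\epsilon)$ and also depends on the problem size. Dong *et al.* [6] minimized sums of low-dimensional convex terms with logarithmically many evaluations per term on average. Since a single scalar equation is solved by bisection, one might expect a dimension-free bound polynomial in $\log(1/\epsilon)$.

Two questions motivate this article:

(i) Does knowing everything except a diagonal nonlinearity reduce the dimension-free complexity of (1.1)?

(ii) If it does not, in which dimensions does this knowledge help?

Theorem 3.4 answers (i) negatively for deterministic methods. Thus no choice of parameter, and no use of Jacobians or higher derivatives, improves the dimension-free order of the schemes in [18]. Theorem 3.7 covers randomized methods when the known part may be nonlinear, and Corollary 3.8 answers (ii) for that class.

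The mechanism is that a Lipschitz function of one variable can store independent information at many scales. A Euclidean unit vector may have a few large entries or many small ones, so the solver cannot predict which scale will matter. The hard systems have exponential dimension, and Theorem 3.3 shows that this cannot be avoided. Only evaluations are counted, and no numerical experiments are reported.

The article is arranged as follows. Section 2 contains the preliminaries and the methods. Upper and lower bounds are proved in Section 3. Applications are given in Section 4, and Section 5 concludes.

## 2. Preliminaries and the methods

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_\Omega$ is the projection onto $\Omega$, and $\mathbf 1$ is the vector of ones.

**Assumption 2.1.** *The mapping is $g(x)=x-T(\psi(x))$, where $T:\mathbf R^n\to\mathbf R^n$ is nonexpansive and $\psi$ is diagonal with 1-Lipschitz components.*

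**Assumption 2.2.** *The starting point $x_0$ lies in $\Omega$, and (1.1) has a solution $x^*$ with $\|x_0-x^*\|\le R$.*

Under Assumption 2.1, $g$ is monotone and 2-Lipschitz. The form (1.3) is the case of affine $T$.

**Definition 2.3.** A *method* knows $T,\Omega,x_0$ and $R$, and has unlimited memory and arithmetic. An *evaluation* at an arbitrary point $z\in\mathbf R^n$ returns, for every $i$, the germ of $\psi_i$ at $z_i$. In particular, it supplies $\psi(z)$, $g(z)$ and all derivatives of $\psi$ that exist at $z$. An *$\epsilon$-solution* is a point $\hat x\in\Omega$ with $\|g(\hat x)\|\le\epsilon$.

### 2.1. The Hager–Zhang projection schemes

Write $g_k=g(x_k)$, $s=x_k-x_{k-1}$ and $\tilde y=g_k-g_{k-1}+cs$, where $c>0$. The directions are $d_0=-g_0$ and

$$d_k=-g_k+\left(\frac{g_k^T\tilde y}{s^T\tilde y}-\theta_k\frac{\|\tilde y\|^2\,g_k^Ts}{(s^T\tilde y)^2}\right)s. \tag{2.1}$$

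We allow any $\theta_k\in[\theta_-,\theta_+]$, where $\theta_->1/4$. Both parameter choices of [18] are of this kind.

**Algorithm 1** (Hager–Zhang projection [18]).

**Input:** $\epsilon,\eta>0$, $\bar t,\zeta\in(0,1)$ and $\Lambda\in(0,2)$. Set $k=0$.

**Step 1:** If $\|g_k\|\le\epsilon$, return $x_k$.

**Step 2:** Let $t_k$ be the largest $t\in\{\bar t\zeta^i:i\ge0\}$ with $-g(x_k+td_k)^Td_k\ge\eta t\|d_k\|^2$. Put $z_k=x_k+t_kd_k$.

**Step 3:** Set
$$x_{k+1}=\Pi_\Omega\left[x_k-\Lambda\frac{g(z_k)^T(x_k-z_k)}{\|g(z_k)\|^2}\,g(z_k)\right],$$
increase $k$, and go to Step 1.

The additional stopping test at $z_k$ used in [18] is omitted, because $z_k$ need not be feasible.

### 2.2. An interpolation method

For $0<\epsilon\le R/2$, put

$$\nu=\Big(\frac{\epsilon}{6R}\Big)^2,\qquad \gamma=(1+\nu^2)^{-1/2},\qquad B(x)=x+\nu(x-\Pi_\Omega x)+\nu^2(x-x_0).$$

The mapping $B$ is continuous and $\gamma^{-2}$-strongly monotone. It is therefore bijective, with a $\gamma^2$-Lipschitz inverse. Hence

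$$\varphi=\gamma\psi\qquad\text{and}\qquad M(v)=B^{-1}(T(v/\gamma))$$

are both $\gamma$-Lipschitz, and $M$ is known to the method.

**Algorithm 2** (Geometric interpolation).

**Input:** $v^0=\varphi(x_0)$, $u^0=M(v^0)$ and $G_0=4R^2/\nu^2$. Set $k=0$.

**Step 1:** If $G_k\le(\nu\epsilon/4)^2$, return $\Pi_\Omega u^k$.

**Step 2:** Put $h=\sqrt{G_k/(4n)}$. Evaluate $\varphi$ at $u^k$ and at $u^k\pm h(9/8)^l\mathbf 1$ for $l=0,1,\dots$, up to the first $l$ with $h(9/8)^l\ge\sqrt{G_k}/(1-\gamma)$.

**Step 3:** Let $\hat\varphi_i$ be the piecewise linear interpolant of these values of $\varphi_i$, extended by constants. Let $u^{k+1}$ be the fixed point of the known contraction $M\circ\hat\varphi$.

**Step 4:** Set $v^{k+1}=\hat\varphi(u^{k+1})$ and $G_{k+1}=3G_k/4$, increase $k$, and go to Step 1.

### 2.3. Scalar functions with independent scales

Let $q\le1/4$ be a power of $1/2$, let $P$ be a positive integer, and let $t_a=t_0q^a$ with $t_0>0$. Take *symbols* $\sigma_0,\dots,\sigma_{P-1}\in\{-1,0,1\}$. Their *ladder function* $\chi$ is the even, piecewise linear function with nodes

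$$\chi(0)=0,\qquad \chi(t_a)=(1-2q)\sigma_at_a\quad(0\le a<P), \tag{2.2}$$

which is constant on $[t_0,\infty)$.

**Lemma 2.4.** *A ladder function is 1-Lipschitz. Its germ at a point is a linear function of at most three symbols, whose indices depend only on the point.*

*Proof.* On $[t_{a+1},t_a]$ the slope has modulus at most $(1-2q)(1+q)/(1-q)\le1$. On $[0,t_{P-1}]$ it has modulus at most $1-2q$. A germ involves at most two adjacent linear pieces. □

For an integer $m_0$, put $m=m_0q^{-2(P-1)}$. For each $0\le a<P$, divide $\{1,\dots,m\}$ into consecutive intervals of length $m_0q^{-2a}$, called the *cells of level $a$*. A unit vector spread evenly over a cell of level $a$ has entries proportional to $q^a$. Thus each level selects its own rung of the ladder.

## 3. Complexity results

### 3.1. Upper bounds for the two methods

The first bound is a quantitative form of the usual convergence argument [16, 18].

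**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, with $\epsilon\le R$, Algorithm 1 finds an $\epsilon$-solution in $O((R/\epsilon)^2)$ evaluations. The constant depends only on the parameters $c,\theta_\pm,\eta,\bar t,\zeta,\Lambda$.*

*Proof.* We have $s^T\tilde y\ge c\|s\|^2$ and $\|\tilde y\|\le(2+c)\|s\|$. Therefore
$$\|d_k\|\le D\|g_k\|,\qquad D=1+\frac{2+c}{c}+\theta_+\Big(\frac{2+c}{c}\Big)^2.$$
With $w=(g_k^Ts/s^T\tilde y)\tilde y$ and $\Phi=1-1/(4\theta_-)$,
$$g_k^Td_k=-\|g_k\|^2+g_k^Tw-\theta_k\|w\|^2\le-\Phi\|g_k\|^2.$$
Thus the test in Step 2 holds whenever $t\le\Phi/((2+\eta)D^2)$. Each line search uses a bounded number of evaluations, and $t_k\ge t_{\min}>0$. Moreover,
$$g(z_k)^T(x_k-z_k)\ge\eta t_{\min}^2\Phi^2\|g_k\|^2,\qquad \|g(z_k)\|\le(1+2D)\|g_k\|.$$
Since $g(z_k)^T(z_k-x^*)\ge0$, Step 3 gives
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Lambda(2-\Lambda)\Big(\frac{\eta t_{\min}^2\Phi^2}{1+2D}\Big)^2\|g_k\|^2.$$
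In particular, $x_{k+1}\ne x_k$, so the next direction is defined. Summation over $k$ completes the proof. □

The next lemma rests on a variance identity, which is a form of the transportation formula in [2].

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, at each iteration of Algorithm 2 there are $\Gamma_i\ge0$ with $\sum_i\Gamma_i\le G_k$ and*
$$(v_i^k-\varphi_i(z))^2\le(u_i^k-z)^2+\Gamma_i\qquad\text{for all }z\in\mathbf R. \tag{3.1}$$

*Proof.* Let $\bar x$ be the fixed point of $M\circ\varphi$, and put $\Delta=\|\bar x-\Pi_\Omega\bar x\|$. Then
$$g(\bar x)+\nu(\bar x-\Pi_\Omega\bar x)+\nu^2(\bar x-x_0)=0. \tag{3.2}$$
Taking the inner product with $\bar x-x^*$ gives $\Delta^2+\nu(\bar x-x_0)^T(\bar x-x^*)\le0$. Hence
$$\|\bar x-x_0\|\le R,\qquad \Delta\le\sqrt\nu R/2. \tag{3.3}$$
It follows that $\|u^0-x_0\|\le2R$. Since
$$\sup_z\big[\gamma^2(z-x_{0,i})^2-(z-u_i^0)^2\big]=(u_i^0-x_{0,i})^2/\nu^2,$$
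the claim holds for $k=0$.

Suppose it holds for $k$. Then $\|\varphi(u^k)-v^k\|\le\sqrt{G_k}$, so
$$\|u^{k+1}-u^k\|\le\gamma\|v^{k+1}-v^k\|\le\gamma\|u^{k+1}-u^k\|+\sqrt{G_k}. \tag{3.4}$$
Each $u_i^{k+1}$ therefore lies between two consecutive interpolation nodes $a$ and $b$.

Fix $i$, drop this index, and translate the axes so that $u^k=v^k=0$. Write the new coordinates as $\hat u=(1-\lambda)a+\lambda b$ and $\hat v=(1-\lambda)\varphi(a)+\lambda\varphi(b)$. Set
$$\Gamma'=\lambda(1-\lambda)\big[(b-a)^2-(\varphi(b)-\varphi(a))^2\big]\ge0.$$
For any $z$ and $w$, the average of $(u-z)^2-(\varphi(u)-w)^2$ over $u=a,b$, with weights $1-\lambda,\lambda$, equals
$$(\hat u-z)^2-(\hat v-w)^2+\Gamma'.$$
The choice $w=\varphi(z)$ proves (3.1) at the new point, with $\Gamma'$ in place of $\Gamma$. The choice $z=w=0$ gives $\hat u^2-\hat v^2\ge-\Gamma-\Gamma'$. We claim that
$$\Gamma'\le\tfrac14(\hat u^2-\hat v^2)+\tfrac12\Gamma+h^2. \tag{3.5}$$

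If one of the two nodes is $0$, then $\Gamma'\le h^2/4$, and (3.5) follows from the preceding inequality.

Otherwise, reflect the axes so that $0<a<b=9a/8$ and $\varphi(a)\ge0$. The functions $p(u)=u+\varphi(u)$ and $r(u)=u-\varphi(u)$ are nondecreasing. They satisfy
$$p(a)r(a)\ge-\Gamma,\qquad p(b)-p(a)\le a/4\le p(a)/4.$$
With $\hat p=\hat u+\hat v$ and $\hat r=\hat u-\hat v$, we obtain
$$\Gamma'=(1-\lambda)(p(b)-p(a))(\hat r-r(a))\le\tfrac14\big(p(a)\hat r+\Gamma\big).$$
Also,
$$(\hat p-p(a))\hat r\ge\tfrac14p(a)\min\{0,r(a)\}\ge-\Gamma/4.$$
As $\hat p\hat r=\hat u^2-\hat v^2$, these two inequalities imply (3.5).

Sum (3.5) over $i$. The first terms have a nonpositive sum by (3.4). Hence $\sum_i\Gamma_i'\le G_k/2+nh^2=G_{k+1}$. □

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, with $\epsilon\le R/2$, Algorithm 2 finds an $\epsilon$-solution in $O(\log(R/\epsilon)\log(nR/\epsilon))$ evaluations.*

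*Proof.* By Lemma 3.2, $\|u^k-\bar x\|^2\le\gamma^2(\|u^k-\bar x\|^2+G_k)$. At termination this gives $\|u^k-\bar x\|\le\sqrt{G_k}/\nu\le\epsilon/4$. By (3.2) and (3.3),
$$\|g(\Pi_\Omega\bar x)\|\le(2+\nu)\Delta+\nu^2R\le3\sqrt\nu R=\epsilon/2.$$
Thus $\|g(\Pi_\Omega u^k)\|\le\epsilon$. There are $O(\log(R/\epsilon))$ iterations, and each uses $O(\log(n/(1-\gamma)))$ evaluations. □

### 3.2. A lower bound with a known matrix

**Theorem 3.4.** *For every $N\ge1$ and $R>0$ there are a dimension $n\le\exp(O(N^3\log(N+1)))$, a matrix $K$ with $\|K\|\le1$, and vectors $b$ and $x_0$ with the following property. For every deterministic method making at most $N$ evaluations, there is a system (1.3) satisfying Assumption 2.2 with $\Omega=\mathbf R^n_+$ on which the output $\hat x$ obeys*
$$\|g(\hat x)\|\ge\frac{R}{\sqrt{8(N+4)}}\qquad\text{if }\hat x\in\Omega, \tag{3.6}$$
$$\|g(\hat x)\|\ge\frac{4R}{5(N+4)}\qquad\text{in every case.} \tag{3.7}$$

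*Proof.* The class (1.3) is preserved by translating and rescaling the variables. We may therefore take $R=\sqrt{N+4}$ and let $\Omega$ be a translate of the orthant.

*The matrix.* Put $J=N+2$, $P=300J^3$ and $m_0=2$. Let $q$ be the largest power of $1/2$ not exceeding $1/(20J)$.

For a cell $C$, let $h_C\in\mathbf R^m$ equal $|C|^{-1/2}$ on the first half of $C$, $-|C|^{-1/2}$ on the second half, and zero elsewhere. These Haar vectors are orthonormal, so there are at most $m$ cells. Since $m$ is a power of two, we can assign to the cells distinct columns $r_C$ of a normalized Hadamard matrix. These columns are orthonormal and have entries $\pm m^{-1/2}$.

In $E=\mathbf R^m\otimes\mathbf R^m$, the vectors $e(C,C')=h_C\otimes r_{C'}$ are orthonormal. If $C$ has level $a$, then $e(C,C')$ is supported on $C\times\{1,\dots,m\}$, where all its entries have modulus $t_a=(2m)^{-1/2}q^a$. Define linear maps of norm one by
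$$Ue(C,C')=e(C',C),\qquad Ve(C,C')=r_C\otimes r_{C'},$$
extended by zero on the orthogonal complement. Thus $U$ converts a pattern of signs into a location, as the Hadamard transform does in [1].

For $x=(x^1,\dots,x^J,y,\tau)\in E^{J+1}\times\mathbf R$ and a fixed cell $C_1$, let the blocks of $g(x)$ be
$$x^1-e(C_1,C_1),\qquad x^{j+1}-U\psi^j(x^j)\quad(1\le j<J),\qquad y-V\psi^J(x^J),\qquad \tau-\frac1m\sum_i|y_i|. \tag{3.8}$$
Each component of each $\psi^j$ is a ladder function with nodes $t_a$ and its own symbols. The vector $\mathbf 1/m\in E$ has norm one. Hence (3.8) has the form (1.3), with a block subdiagonal matrix $K$ of norm one that is independent of the symbols. The dimension is $(J+1)m^2+1$, as required.

Let $\Omega$ be given by $\tau\ge1/2$ and by the lower bound $-1$ on all other coordinates. Put $x_0=(0,\dots,0,1/2)$.

*The adversary.* In any block, say that the symbols with index $a$ at the coordinates in $C\times\{1,\dots,m\}$ *belong to* the level-$a$ cell $C$. The cells partition the $Pm^2$ symbols of the block. We may assume that the method makes exactly $N$ evaluations, and we treat its output as evaluation number $N+1=J-1$.

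At evaluation $j$, the blocks before block $j$ have already been fixed. Proceed as follows.

1. Mark all symbols on which the requested germs depend.
2. By Lemma 2.4, block $j+1$ now has at most $3Jm^2$ marked symbols. Choose a cell $C_{j+1}$ for which the marked fraction in that block is at most $3J/P=(10J)^{-2}$.
3. Fix block $j$. The symbols that belong to $C_j$ and were unmarked before evaluation $j$ receive the signs of the corresponding entries of $e(C_j,C_{j+1})$. All other symbols of the block are zero.
4. Answer the evaluation, using zero for every marked symbol in the later blocks.

After the last evaluation, fix block $J$ by rule 3, with $C_{J+1}=C_1$ and with all marks made so far taken into account. Every answer agrees with the resulting $\psi$. Since $\hat x$ was evaluated before block $J$ was fixed,
$$\psi^J(\hat x^J)=0. \tag{3.9}$$

*The solution.* Put $C_0=C_1$. By (2.2) and the choice of $C_j$,
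$$\|\psi^j(e(C_j,C_{j-1}))-e(C_j,C_{j+1})\|\le2q+\frac1{10J}\le\frac1{5J}.$$
The triangular system (3.8) has a unique zero $x^*$. Induction on $j$ gives
$$\|x^{*j}-e(C_j,C_{j-1})\|\le\frac{j-1}{5J},\qquad \|y^*-r_{C_J}\otimes r_{C_{J+1}}\|\le\frac15.$$
All entries of the last tensor product have modulus $1/m$. Thus $\|y^*\|\ge\tau^*\ge4/5$. Since $\psi^j(0)=0$, every block of $x^*$ has norm at most one. Consequently $x^*\in\Omega$ and $\|x^*-x_0\|\le\sqrt{J+2}=R$.

*The residual.* By (3.9), the last two blocks of $g(\hat x)$ are $\hat y$ and $\hat\tau-m^{-1}\sum_i|\hat y_i|$. If $\hat x\in\Omega$, the sum of their norms is at least $\hat\tau\ge1/2$. Hence $\|g(\hat x)\|\ge1/\sqrt8$, which is (3.6).

For arbitrary $\hat x$, equation (3.9) gives
$$\|\hat x^J-x^{*J}\|\ge\|\psi^J(x^{*J})\|\ge\|y^*\|\ge4/5.$$
By (3.8), the left side is at most the sum of the norms of the first $J$ blocks of $g(\hat x)$. It is therefore at most $\sqrt J\,\|g(\hat x)\|$. This proves (3.7). □

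Bound (3.6) matches Theorem 3.1. Without the feasibility requirement, Halpern's iteration attains residual $2R/(N+1)$ for every nonexpansive mapping [10]. By (3.7), the diagonal structure and the known matrix improve that dimension-free guarantee by at most a constant factor.

### 3.3. A lower bound for randomized methods

The sign patterns above could be recognized by random sampling. To prevent this, we use secret sharing from linear codes [3], together with a pointer-chasing argument of the kind studied in [13].

**Lemma 3.5** (cf. [3]). *Let $d\ge1$, and let $p\ge10d$ be even. There is a linear encoding $(s,r)\mapsto E_1s+E_2r\in\mathbf F_2^p$ of a secret $s\in\mathbf F_2^d$, with padding $r\in\mathbf F_2^{p/2}$, such that:*

*(a) words with different secrets differ in more than $p/20$ positions;*

*(b) for fixed $s$ and uniform $r$, any set of at most $p/20$ bits of the word is uniformly distributed.*

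*Proof.* Choose $E_1$ and $E_2$ uniformly at random. At most $2^{0.29p}$ vectors have weight at most $p/20$. Thus (a) fails with probability at most $2^{d+p/2+0.29p-p}\le2^{-0.11p}$. Property (b) holds if every set of at most $p/20$ rows of $E_2$ is linearly independent. This fails with probability at most $2^{-0.21p}$. The two probabilities sum to less than one. □

Fix $N\ge1$, $q$ and $0<\alpha\le1/2$. Put $J=40N+1$, and let $P$ be the least power of two with $P\ge1600N$. Define $\ell$ by $2^\ell=Pq^{-2(P-1)}$, and take $m_0=10J\ell$. Consider $J$ blocks of $m$ *sites* each, divided into cells as in Section 2.3. The total number of sites is $q^{-O(N)}$.

An *address* consists of a level $a$ and a cell of level $0$. It designates the level-$a$ cell containing that cell. We identify addresses with $\mathbf F_2^\ell$. A uniform address designates a given cell $C$ with probability $|C|/(Pm)$.

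A *table* $\omega$ assigns to each cell $C$ of each block a secret $s(C)=(s^1(C),\dots,s^J(C))\in(\mathbf F_2^\ell)^J$ and a word encoding it. The word has one bit for each site of $C$, and one encoding from Lemma 3.5 is fixed for each length. The *path* $C_1,\dots,C_J$ is defined recursively: $C_j$ is the cell of block $j$ with address
$$\sum_{i<j}s^j(C_i). \tag{3.10}$$
In block $J$, we require the secret of $C_J$ to be $\mathbf 1$ and all other secrets to be zero. In a random table, the secrets in the earlier blocks and all paddings are independent and uniform.

Set $w_j=\alpha(1-\alpha)^{j-1}$ for $j<J$ and $w_J=(1-\alpha)^{J-1}$. These weights sum to one, and
$$\sum_{l>j}w_l\le w_j/\alpha\qquad(j<J). \tag{3.11}$$
Let $u^\omega$ be the unit vector equal to $\sqrt{w_j/|C_j|}$ on each $C_j$ and zero elsewhere. For a site $i$ of a path cell, let $\sigma_i^\omega=\pm1$ represent the bit of that cell's word at $i$. Put $\sigma_i^\omega=1$ at the other sites. The subscript $[J]$ denotes the last block of a vector.

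**Lemma 3.6.** *Suppose a randomized procedure examines a random table in $N$ adaptive rounds, reading at most four bits per site in each round, and returns a vector $\hat u$. Then, with probability at least $7/8$,*
$$\|\hat u_{[J]}-u^\omega_{[J]}\|\ge\sqrt{w_J}/2.$$

*Proof.* Normalized indicators of distinct cells have inner product at most $q$. The possible values of $u^\omega_{[J]}$ are therefore at least $\sqrt{w_J}$ apart. It suffices to show that a deterministic procedure names $C_J$ with probability at most $1/8$.

Call a cell *open* once more than $1/20$ of its bits have been requested, and *closed* otherwise. Reveal the secret and word of each open cell for free. The open cells of a block have total size at most $80Nm$. A uniform address thus designates an open cell with probability at most $80N/P\le1/20$.

First modify the random table by making every secret in block $J$ zero. The data of distinct cells are then independent. They remain so given the transcript, because a transcript imposes separate conditions on the cells. By Lemma 3.5(b), the secret of each closed cell before block $J$ remains uniform.

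Let $f$ be the first index below $J$ for which $C_f$ is closed, or $f=J$ if there is none. The transcript determines $f$ and $C_f$. If $f<J$, the addresses of $C_{f+1},\dots,C_J$ are conditionally independent and uniform. Indeed, after fixing the data of all other cells, the $j$th address in (3.10) is $s^j(C_f)$ plus a function of $s^{f+1}(C_f),\dots,s^{j-1}(C_f)$.

The transcript also determines which cells will be open after the next round. Hence $f$ increases in that round by more than $r$ with probability at most $20^{-r}$, for each $r\ge0$. Its expected increase is at most two. By Markov's inequality, $f=J$ after $N$ rounds with probability at most $2N/(J-1)=1/20$.

If $f<J$ at the end, the conditional probability that $C_J$ is open or is named is at most $1/20+1/P$. Thus the event
$$\mathcal E=\{C_J\text{ stays closed and is not named}\}$$
has probability at least $7/8$.

Finally, restore the secret $\mathbf 1$ in $C_J$. Fix the data of all other cells, which also fixes $C_J$. The event $\mathcal E$ is a disjoint union of events, each prescribing at most $|C_J|/20$ bits of the word of $C_J$. By Lemma 3.5(b), its probability does not depend on the secret. □

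**Theorem 3.7.** *For every $N\ge1$ and $R>0$ there are $n\le\exp(O(N\log(N+1)))$, a nonexpansive mapping $T$ and a linear subspace $\Omega$ with the following property. For every randomized method making at most $N$ evaluations and returning $\hat x\in\Omega$, there is a system satisfying Assumptions 2.1 and 2.2 with $x_0=0$ on which*
$$\|g(\hat x)\|\ge c_0R/\sqrt N$$
*with probability at least $7/8$. Here $c_0>0$ is an absolute constant.*

*Proof.* By scaling, take $R=\sqrt2$. Let $\alpha=1/J$, so that $w_J\ge1/e$. Let $q$ be the largest power of $1/2$ not exceeding $\alpha/200$.

At each site of block $j$, use the ladder function with $t_0=\sqrt{w_j/m_0}$ whose symbols represent the $P$ bits at that site. Call the resulting diagonal mapping $\chi^\omega$. Then $v^\omega=\chi^\omega(u^\omega)$ has entries $(1-2q)\sigma_i^\omega u_i^\omega$.

Compare two tables, marking the second with primes. If $u\ne u'$, let $j<J$ be the first index at which the secrets on the two paths differ. Then $C_l=C_l'$ for $l\le j$, so $\|u-u'\|^2\le2w_j/\alpha$ by (3.11). By Lemma 3.5(a),
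$$\sum_i(\sigma_iu_i-\sigma_i'u_i')^2-\|u-u'\|^2=2\sum_iu_iu_i'(1-\sigma_i\sigma_i')\ge\frac{w_j}5.$$
Consequently, for all pairs of tables,
$$\|v-v'\|^2\ge(1-2q)^2\Big(1+\frac\alpha{10}\Big)\|u-u'\|^2\ge\Big(1+\frac\alpha{20}\Big)\|u-u'\|^2.$$

Put $\rho=(1+\alpha/40)^{-1/2}$. The assignment $(v^\omega,u^\omega)\mapsto u^\omega$ is then $\rho/\sqrt2$-Lipschitz. Kirszbraun's theorem [9] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Let $S$ be such an extension. Let $\phi(v,y)$ be the distance from $(v_{[J]},y_{[J]})$ to the finite set of all pairs $(v^\omega_{[J]},u^\omega_{[J]})$. Define
$$T(v,y,\tau)=\big(S(v,y),\,S(v,y),\,\sqrt{1-\rho^2}\,\phi(v,y)\big),$$
$$\psi^\omega(u,y,\tau)=(\chi^\omega(u),y,0),\qquad \Omega=\{(u,y,\tau):y=u,\ \tau=0\}.$$
The mapping $T$ is nonexpansive and independent of $\omega$. The point $(u^\omega,u^\omega,0)$ solves (1.1) and has norm $\sqrt2$.

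Let $\hat x=(\hat u,\hat u,0)$, and suppose that $\phi(\chi^\omega(\hat u),\hat u)<\sqrt{w_J}/10$. Choose a table $\omega'$ attaining this distance. Then
$$\|\hat u_{[J]}-u'_{[J]}\|<\sqrt{w_J}/10,\qquad \|\chi^\omega(u')_{[J]}-v'_{[J]}\|<\sqrt{w_J}/5.$$
If $C_J'\ne C_J$, the two tables have different secrets on $C_J'$. The last norm would then be at least $2(1-2q)\sqrt{w_J/20}$, a contradiction. Thus $u'_{[J]}=u^\omega_{[J]}$.

By Lemmas 2.4 and 3.6, this situation has probability at most $1/8$. Otherwise, the last coordinate of $g(\hat x)$ gives
$$\|g(\hat x)\|\ge\tfrac1{10}\sqrt{(1-\rho^2)w_J}\ge c_0R/\sqrt N.$$
Averaging over tables yields one table for which this holds with probability at least $7/8$. □

**Corollary 3.8.** *Let $\mathcal N$ be the least number of evaluations with which a randomized method finds an $\epsilon$-solution, with probability at least $1/2$, for every problem in $\mathbf R^n$ satisfying Assumptions 2.1 and 2.2. If $n$ and $R/\epsilon$ exceed an absolute constant, then*
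$$c_1\min\Big\{\frac{R^2}{\epsilon^2},\ \frac{\log n}{\log\log n}\Big\}\le\mathcal N\le c_2\min\Big\{\frac{R^2}{\epsilon^2},\ \log\frac R\epsilon\,\log\frac{nR}\epsilon\Big\}$$
*for absolute constants $c_1,c_2>0$. The two sides differ by a factor $O(\log^2(R/\epsilon))$.*

*Proof.* Combine Theorems 3.1, 3.3 and 3.7, adding trivial coordinates if necessary. If $\log n>(R/\epsilon)^3$, both sides have order $(R/\epsilon)^2$. Otherwise $\log\log n\le3\log(R/\epsilon)$, and the comparison follows. □

## 4. Applications to separable programs and variational inequalities

We now consider the problem of finding $x^*\in\Omega$ with
$$F(x^*)^T(x-x^*)\ge0\qquad\text{for all }x\in\Omega, \tag{4.1}$$
where $\Omega$ is a known polytope and $F$ is 1-Lipschitz and $1/\kappa$-strongly monotone. An evaluation returns the germ of $F$ at an arbitrary point. If $F$ is the gradient of $\sum_if_i(x_i)$, it also returns each value $f_i(x_i)$.

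**Theorem 4.1.** *There are absolute constants $\kappa_0$ and $c_3$ with the following property. Let $\kappa\ge\kappa_0$ and $N\ge1$. In each case below there is a polytope $\Omega$ of diameter at most $3$, in dimension at most $\kappa^{c_3N}$, such that every randomized method making at most $N$ evaluations has the stated error, with probability at least $7/8$, on some problem (4.1).*

*(a) $F$ is the gradient of a separable function, and $\|\hat x-x^*\|\ge\frac13\exp(-c_3N/\sqrt\kappa)$.*

*(b) $F$ is block diagonal with blocks of two variables, and $\|\hat x-x^*\|\ge\frac13\exp(-c_3N/\kappa)$.*

*Proof.* Use the tables of Section 3.3. Give each site two coordinates, with basis vectors $e_+$ and $e_-$. For $\delta\ge0$, abbreviate $\sigma=\sigma_i^\omega$ and set
$$x_i^\omega=u_i^\omega(e_\sigma+\delta e_{-\sigma}),\qquad \Omega=\operatorname{conv}\{x^\omega:\omega\text{ is a table}\}.$$
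We shall construct mappings $F^\omega$ with
$$F^\omega(x^\omega)_i=u_i^\omega(\xi_ie_\sigma+\lambda e_{-\sigma}),\qquad \xi_i\ge0,\qquad \xi_i+\lambda\delta\le\frac{\alpha\lambda}{40}. \tag{4.2}$$

These conditions imply that $x^\omega$ solves (4.1). To see this, take another table $\omega'$, and let $j<J$ be the first index at which the path secrets differ. Consider the contribution of each site to $F^\omega(x^\omega)^T(x^{\omega'}-x^\omega)$.

In blocks up to $j$ we have $u_i=u_i'$. The contribution is zero if the signs agree, and is $u_i^2(1-\delta)(\lambda-\xi_i)\ge\lambda u_i^2/2$ if they differ. In later blocks it is at least $-u_i^2(\xi_i+\lambda\delta)$, because all the vectors are nonnegative. By Lemma 3.5(a) and (3.11), the total is at least
$$\frac{\lambda w_j}{40}-\frac{w_j}\alpha\cdot\frac{\alpha\lambda}{40}=0.$$
If no such $j$ exists, all contributions are nonnegative.

Each evaluation of the mappings below reads at most four bits per site. Apply Lemma 3.6 to $\hat u_i=(\hat x_{i,+}+\hat x_{i,-})/(1+\delta)$. With probability at least $7/8$,
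$$\|\hat x-x^\omega\|\ge\sqrt{w_J/8}\ge\tfrac13e^{-40\alpha N}.$$
After averaging over tables, it remains only to achieve (4.2) with $\alpha=O(\kappa^{-1/2})$ in case (a) and $\alpha=O(\kappa^{-1})$ in case (b). Put $\mu=1/\kappa$. At a site of block $j$, let $t_a=q^a\sqrt{w_j/m_0}$, and let $\sigma_a=\pm1$ represent its bits.

**Case (a).** Take $\delta=\sqrt\mu$ and $\alpha=240\delta$. Let $q$ be the largest power of $1/2$ not exceeding $\delta/6$. Define piecewise linear functions $H_-$ and $H_+$ on $[3q,3]$ by the nodes
$$H_-:\ (3q,3q),\ (\delta,1),\ (2,1),\ (3,3);\qquad H_+:\ (3q,3q),\ (1,3q),\ (2,z),\ (3,3),$$
where
$$z=\tfrac32(1-q)+\int_{3q}^1(H_--H_+)\in[1,3].$$
Both functions have slopes in $[0,2/\delta]$, and the choice of $z$ makes their integrals equal.

For the coordinate $\varsigma\in\{+,-\}$ of the site, put
$$f'(t)=\mu t+\tfrac14\delta\,t_aH_{\varsigma\sigma_a}(t/t_a),\qquad 3t_{a+1}\le t\le3t_a,\quad 0\le a<P.$$
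The pieces join continuously. Extend the second term by constants outside $[3t_P,3t_0]$, and set $f(0)=0$. The slopes of $f'$ lie in $[\mu,1]$. Because the two integrals agree, a germ of $f$ depends on at most two bits.

The identity in (4.2) holds with $\lambda=\delta/4+\mu\delta$ and $\xi_i=\mu+3q\delta/4$. Hence $\xi_i+\lambda\delta\le6\lambda\delta=\alpha\lambda/40$.

**Case (b).** Take $\delta=0$ and $\alpha=2400\mu$. Let $q$ be the largest power of $1/2$ not exceeding $\mu$. Let $Q$ be the rotation with $Qe_+=e_-$ and $Qe_-=-e_+$. For $x\in\mathbf R^2$ and $r=\|x\|$, define the block mapping by $F(0)=0$ and
$$F(x)=\mu x+\tfrac1{20}\big(A(r)Qx+W(r)x/r\big).$$

The function $A$ is continuous, with $A(t_a)=\sigma_a$. It passes linearly from $\sigma_a$ to $\sigma_{a-1}$ on $[2t_a,3t_a]$ for $1\le a<P$, and is locally constant elsewhere. The continuous function $W$ has $W(0)=0$, slope $6$ on each $[t_a,3t_a]$ for $1\le a<P$, and slope zero elsewhere.

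In the radial and tangential basis, the Jacobian of the expression in parentheses is, almost everywhere,
$$\begin{pmatrix}W'&-A\\ A+rA'&W/r\end{pmatrix}.$$
Wherever $A'\ne0$, we have $W'=6$, $W/r\ge3$ and $|rA'|/2\le3$. The symmetric part is therefore positive semidefinite, and the norm is below $12$. Thus $F$ is $\mu$-strongly monotone and 1-Lipschitz. Its germ depends on at most two bits.

Finally, $W(t_a)\le24qt_a$. So (4.2) holds with $\lambda=1/20$ and $\xi_i\le3\mu=\alpha\lambda/40$. □

**Remark 4.2.** Restarted accelerated projected gradient needs $O(\sqrt\kappa\log(1/\epsilon))$ evaluations for arbitrary gradients [12]. The extragradient method needs $O(\kappa\log(1/\epsilon))$ for arbitrary $F$ [17]. By Theorem 4.1, the dimension-free orders are unchanged when the Hessian is diagonal, or when the Jacobian is tridiagonal.

## 5. Conclusion

The Hager–Zhang projection schemes attain the best dimension-free order available to deterministic methods for convex constrained monotone equations. This remains true for Hammerstein systems on the orthant, against solvers that know the matrix and see all derivatives of the scalar nonlinearities. With a known nonlinear coupling and general convex constraints, the same order is optimal for randomized methods. For that class, interpolation is better by more than logarithmic factors exactly when $\log n$ is well below $(R/\epsilon)^2$. The same construction shows that separability does not lower the classical dimension-free bounds for strongly convex programs and strongly monotone variational inequalities over polytopes.

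Three questions are not settled here: whether Theorem 3.4 holds for randomized methods, whether it holds with a sparse matrix $K$, and what the exact dependence on $n$ is when $T$ is affine.
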